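# Strongly Adaptive Tracking under Unknown Tails and Rough Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strongly adaptive online learners track a drifting parameter, such as a distance metric, with a regret guarantee on every time interval. Greenewald, Kelley, Oselio and Hero proved such a guarantee when loss differences have a finite but unknown bound. We remove that bound and sharpen both terms of their guarantee. Our algorithm adapts to every integrable tail envelope and knows neither the envelope nor the horizon. On an interval of length $n$ ending at time $s$, its adaptation overhead is $\log(4s/n)$. Under an unknown finite $p$th moment, the best previous overhead was $\log^2 T$ for horizon $T$, and $\log(T/n)$ required the noise statistics as input. We also replace path length by a multiscale sum of oscillations, which is polynomially smaller for random-walk drift. Both terms are optimal for every gradient-norm distribution satisfying a mild growth condition, and the drift term is optimal for each individual drift profile.

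## I. Introduction

Retrieval, clustering and nearest-neighbor methods are only as good as the distance they use. When the relevant notion of similarity changes, that distance must be tracked from a stream of comparisons. A useful tracker must perform well on every stretch of the stream.

Greenewald, Kelley, Oselio and Hero [1] introduced OCELAD for this purpose. It combines learners that run on dyadic intervals. On every interval $I=[q,s]$ of length $n$, against a comparator of path length $\gamma$, its regret is

$$O\big((1+\gamma)\sqrt n+H\log(1+s)\sqrt n\big).\tag{1}$$

Here $H$ bounds the loss differences within the ensemble. It need not be known, and it appears as $1/c_\rho$ in the proof of their Lemma 2.

Metric learning strains both terms of (1). The loss is quadratic in the data, so moderately heavy-tailed features give losses of infinite variance, and the largest loss seen grows polynomially with $s$. Also, path length adds up movements that cancel, so it overstates the random-walk drift simulated in [1].

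We address both issues.

1. We give a black-box combiner, TOLL, that adapts to an arbitrary unknown tail envelope (Theorem 1).
2. With a suitable ensemble, its regret depends on the comparator only through its oscillations on dyadic intervals (Theorem 2).
3. We prove matching lower bounds. In particular, knowing the gradient-norm distribution and the whole drift profile in advance improves the drift term by at most a constant factor (Theorem 3).

### A. Related Work

Dyadic covering intervals for strong adaptivity come from [2]. For bounded gradients, the logarithm in (1) was reduced to its square root in [3], and the optimal dependence on $\gamma$ was found in [4]. Dynamic regret on every interval was improved in [5], [6]. Gradient-variation refinements appear in [7], where an unknown Lipschitz constant is paid for through the largest observed gradient.

Heavy-tailed gradients were treated over the full horizon in [8], [9]. The closest work is Aggarwal's interval bound [10]. Let $D$ be the domain diameter, $G$ a bound on the mean gradient, and $\sigma^p$ a bound on the conditional $p$th noise moment, with $1<p\le2$. Put

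$$\mathcal R(x)=GD\sqrt{nx}+\sigma Dn^{1/p}x^{1-1/p}.$$

| Result | Inputs besides the domain | Order of expected regret on $I$ |
|---|---|---|
| [5], only for $\sigma=0$ | $G$ | $\mathcal R(\gamma/D+\log 2T)$ |
| [10] | $G,\sigma,p,T$ | $\mathcal R(\gamma/D+\log(4T/n))$ |
| [10] | $T$ | $\mathcal R(\gamma/D+\log^2 2T)$ |
| Corollary 1 | none | $\mathcal R(\gamma/D+\log(4s/n))$ |

Thus, for each fixed $p$, not knowing the statistics costs only a constant factor. Our constant grows as $p\downarrow1$, whereas those of [10] do not.

From [10] we take the idea of charging experts a penalty calibrated by exposure-weighted counters. Our new step is to split the clipped loss into magnitude bands and to calibrate each band once, for all shorter time scales together. We also use chains of asymmetric two-expert combiners [11], [12], clipping [13], and cumulative-sum tests [14].

Our ensemble is the RESET recursion [15] with adaptive step sizes. Averaging piecewise-constant comparators on an enlarged domain was used in [16] to recover path-length bounds. For bounded gradients over the full horizon, our oscillation bound follows up to polylogarithmic factors from the wavelet method of [17]. Chaining against Hölder functions is studied in [18]. The subdivision of a path by diameter in our lower bound resembles constructions for bounded-turning curves [19].

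Section II sets up the problem. Sections III and IV describe the ensemble and the combiner. Section V states the bounds, Section VI evaluates them in two examples, and Section VII concludes. The main proofs are in the appendices.

## II. Nonstationary Learning with Unbounded Losses

At round $t\ge1$ the learner chooses an $\mathcal F_{t-1}$-measurable point $\hat\theta_t$ in a convex set $\Theta$. A random convex loss $f_t$, measurable with respect to $\mathcal F_t$, then arrives. Its law may depend on the past. The dynamic regret against $\mathbf w=(\theta_t)$ is

$$R_{\mathbf w}(I)=\sum_{t\in I}\big(f_t(\hat\theta_t)-f_t(\theta_t)\big).$$

Throughout, $I=[q,s]$, $n=|I|$ and $L=\log_2(4s/n)$. The letter $C$ denotes universal constants.

**Tails.** Let $\phi(x)=\min\{x^2,1\}$. An adapted sequence $a_t\ge0$ has *envelope* $\chi>0$ if

$$\mathbb E[\phi(a_t/u)\mid\mathcal F_{t-1}]\le\chi(u)\qquad\text{for all }t\text{ and all }u>0.$$

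We require that $\chi$ be nonincreasing, that $u^2\chi(u)$ be nondecreasing, and that $\int_1^\infty\chi<\infty$. The left side always has the two monotonicity properties. Define

$$K(n,L)=\int_0^\infty\min\{L,n\chi(u)\}\,du,\qquad K(n)=K(n,1).$$

This is a version of Klass's norming function [20]. Three examples are useful.

- If $a_t\le H$, take $\chi(u)=H^2/u^2$. Then $K(n,L)=2H\sqrt{nL}$.
- If $\mathbb E[a_t^p\mid\mathcal F_{t-1}]\le\sigma^p$, take $\chi(u)=(\sigma/u)^p$. Then $K(n,L)=\frac p{p-1}\sigma n^{1/p}L^{1-1/p}$.
- If each $a_t$ has, given the past, the law of an integrable $X$, take $\chi(u)=\mathbb E\phi(X/u)$. Then $K(n)=o(n)$, even if $X$ has no higher moment.

The function $K$ is concave, homogeneous of degree one, and nondecreasing in each argument. For $0<x\le1$ we have $x\chi(u)\le\chi(u/\sqrt x)$. A change of variables and homogeneity give

$$K(xn,yL)\le\sqrt{xy}\,K(n,L)\qquad(0<x\le y).\tag{2}$$

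**Intervals.** Let $\mathcal I=\{[i2^j,(i+1)2^j-1]:i\ge1,\ j\ge0\}$. The maximal members of $\mathcal I$ inside $I$ form a partition $\mathcal C(I)$. It has at most two members of each length, because the middle one of three would have its parent inside $I$.

**Drift.** Write $\operatorname{osc}_{\mathbf w}(J)=\max_{a,b\in J}\|\theta_a-\theta_b\|$. A *drift profile* is a pseudometric $\omega\le D$ on $I$ such that $\omega(a',b')\le\omega(a,b)$ whenever $a\le a'\le b'\le b$. Define

$$\mathcal W(\omega)=\{\mathbf w\in\Theta^I:\|\theta_a-\theta_b\|\le\omega(a,b)\text{ for all }a,b\},$$

$$\Omega(\omega)=\sum_{J\in\mathcal I,\ J\subseteq I}K(|J|)\,\omega(J),\qquad\omega(J):=\omega(\min J,\max J).$$

Every comparator belongs to the class of its own profile, $\omega(a,b)=\operatorname{osc}_{\mathbf w}([a,b])$.

## III. Scale-Free Tree Ensemble

Except in the black-box Algorithm 1 and Theorem 1, $\Theta$ is a compact convex subset of a Euclidean space, with diameter $D>0$. Fix $\theta^\circ\in\Theta$ and let $\mathbb B$ be the unit ball.

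We use the following standard fact about AdaGrad [21]. On a compact convex set of diameter $d$, projected gradient descent on linear losses $h_t$, with steps $d/(2\sum_{r\le t}\|h_r\|^2)^{1/2}$, has static regret at most $\sqrt2\,d\,(\sum_t\|h_t\|^2)^{1/2}$. No step is taken while the sum is zero.

The ensemble receives vectors $h_t$. Each $J\in\mathcal I$ runs a fresh copy of AdaGrad on $\mathbb B$, with iterates $v_t(J)$. If $|J|=1$, put $x_t(J)=v_t(J)$. Otherwise let $J'$ be the half of $J$ containing $t$, and put

$$x_t(J)=\alpha_t(J)v_t(J)+(1-\alpha_t(J))x_t(J').$$

The weight $\alpha_t(J)$ comes from a fresh copy of AdaGrad on $[0,1]$, fed the scalars $\langle h_t,v_t(J)-x_t(J')\rangle$. The learner on $J$ outputs

$$\theta_t(J)=\theta^\circ+3D\,x_t(J).\tag{3}$$

The enlarged radius lets this one learner compete with a sum of approximations to the comparator at all accuracies.

## IV. TOLL

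The Tail-calibrated Online Layered Learner (TOLL) accepts any ensemble $(\mathcal B_J)_{J\in\mathcal I}$. A learner on a short interval must be able to take control quickly, so its weight is updated with strongly clipped losses. The clipped-off part is a risk borne by the longer intervals. TOLL offsets this risk by giving a learner control only when its advantage exceeds a toll, which is estimated from the data.

TOLL restarts in each epoch $2^N\le t<2^{N+1}$. Exactly one learner of each length $2^j$, $0\le j\le N$, is active at time $t$. Call its output $\theta_t^j$, and set

$$L_j=N-j+2,\qquad\nu_j=2^{-j}L_j,\qquad\epsilon_j=2^{-L_j}.$$

**Algorithm 1 (TOLL, one epoch).** Initialize $\pi^j=\epsilon_j$. At each round $t$:

1. *Combine.* Put $\beta_t^j=\pi_t^j-\epsilon_j$ and $\bar\theta_t^{N+1}=\theta_t^N$. For $j=N,\dots,0$, let
$$\bar\theta_t^j=(1-\beta_t^j)\bar\theta_t^{j+1}+\beta_t^j\theta_t^j.$$
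Output $\bar\theta_t^0$. Record the exposures $A_t^j=\min\{1,\sum_{i\le j}\pi_t^i\}$.

2. *Test.* A magnitude $u\in2^{\mathbb Z}$ is *flagged at level $j$* if some interval $W$ of earlier rounds of the epoch satisfies
$$\sum_{r\in W}B_r\big(\phi(a_r/u)-\nu_j\big)>2L_j,\tag{4}$$
either with $B_r\equiv1$ or with $B_r\equiv A_r^j$. Let $b_t^j$ be twice the largest magnitude flagged at a level at most $j$, or $0$ if there is none.

3. *Set thresholds and tolls.*
$$\tau_t^j=\max_{i\ge j}4^{j-i}b_t^i,\qquad F_t^j=10\sum_{i\ge j}\nu_i\tau_t^i.$$

4. *Observe.* Obtain $f_t^j=f_t(\theta_t^j)$ and the spread $a_t=\max_jf_t^j-\min_jf_t^j$. Form $\bar f_t^j$ from the numbers $f_t^j$ by the recursion of step 1. Put
$$\zeta_t^j=\min\{1,\tau_t^j/a_t\},\qquad c_t^j=\zeta_t^j(f_t^j-\bar f_t^{j+1}),$$
with $\zeta_t^j=1$ if $a_t=0$.

5. *Update.* If $\tau_t^j=0$, leave $\pi^j$ unchanged. Otherwise let $\pi_{t+1}^j$ be the point of $[\epsilon_j,1+\epsilon_j]$ nearest to
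$$\pi_t^j\exp\Big(-\frac{c_t^j+F_t^j}{\tau_t^j+2F_t^j}\Big).$$

Each test (4) needs one cumulative-sum counter. The counters agree for all $u$ below the smallest nonzero spread, and they vanish for $u\ge2^{N/2}\max_ra_r$. So $O(\log t\,\log(t\varrho))$ counters suffice, where $\varrho$ is the ratio of the largest to the smallest nonzero spread so far.

To combine TOLL with the tree ensemble, we use the constraint reduction of [6].

**Algorithm 2 (Tree-TOLL).** At each round $t$:

1. Obtain $\tilde\theta_t$ from TOLL applied to the ensemble (3).
2. Play the projection $\hat\theta_t$ of $\tilde\theta_t$ onto $\Theta$, and observe $g_t\in\partial f_t(\hat\theta_t)$.
3. Let $\mathbf n_t$ be the unit vector along $\tilde\theta_t-\hat\theta_t$, or $0$ if these points agree. Put $h_t=g_t-\min\{0,\langle g_t,\mathbf n_t\rangle\}\mathbf n_t$.
4. Update the ensemble and TOLL with the loss $\langle h_t,\cdot\rangle$.

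Besides the counters, a round uses one gradient, one projection onto $\Theta$, and $O(\log t)$ vector operations.

## V. Strongly Adaptive Dynamic Regret

We begin with the counterpart of the main theorem of [1].

**Theorem 1 (General TOLL regret framework).** *Run TOLL on any ensemble and any convex losses whose spreads have envelope $\chi$. For every interval $I$ there is a random variable $Z_I\ge0$ such that, for all comparators simultaneously,*

$$R_{\mathbf w}(I)\le\sum_{J\in\mathcal C(I)}R_{\mathcal B_J,\mathbf w}(J)+Z_I,\qquad\mathbb EZ_I\le CK(n,L).$$

*Here $R_{\mathcal B_J,\mathbf w}$ is the regret of $\mathcal B_J$. If all spreads are at most $H$, then $Z_I\le CH\sqrt{nL}$ on every realization.*

Suppose, as in [1], that each learner has regret at most $C_0(1+\gamma)\sqrt{|J|}$. The sum is then at most $7C_0(1+\gamma)\sqrt n$. So under the hypotheses of [1], the factor $\log(1+s)$ becomes $\sqrt{\log(4s/n)}$, and the theorem continues to apply when no finite $H$ exists.

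The tree ensemble improves the other term. Let $S(J)=(\sum_{t\in J}\|h_t\|^2)^{1/2}$.

**Proposition 1 (Dynamic regret of the tree ensemble).** *For every $J\in\mathcal I$ and every comparator in $\Theta$,*

$$\sum_{t\in J}\langle h_t,\theta_t(J)-\theta_t\rangle\le18D\,S(J)+24\sum_{J'\in\mathcal I,\ J'\subseteq J}S(J')\operatorname{osc}_{\mathbf w}(J').$$

**Theorem 2 (Strongly adaptive dynamic regret of Tree-TOLL).** *Suppose that $\|g_t\|$ has envelope $\chi$. For every interval $I$ and every drift profile $\omega$ on $I$,*

$$\mathbb E\sup_{\mathbf w\in\mathcal W(\omega)}R_{\mathbf w}(I)\le CD\,K(n,L)+12\,\Omega(\omega).\tag{5}$$

*If $\|g_t\|\le G$ and $\chi(u)=G^2/u^2$, then (5) holds without the expectation, for all $I$ and $\omega$ simultaneously.*

The algorithm uses none of $\chi$, $\omega$, $I$ or the horizon. Path-length bounds are a special case.

**Corollary 1 (Unknown moments).** *Suppose $\|g_t\|\le G+Y_t$, where $Y_t\ge0$ and $\mathbb E[Y_t^p\mid\mathcal F_{t-1}]\le\sigma^p$ for some $p\in(1,2]$. For every interval $I$ and every fixed comparator with path length $\gamma$ on $I$,*

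$$\mathbb ER_{\mathbf w}(I)\le CGD\sqrt{n(L+\gamma/D)}+\frac{C}{(p-1)^2}\,\sigma Dn^{1/p}(L+\gamma/D)^{1-1/p}.$$

This covers the unbiased-oracle model of [10]: apply it to the linear losses $\langle g_t,\cdot\rangle$ and use unbiasedness and convexity.

For the converse, let $X\ge0$ be integrable and not almost surely zero, and take $\chi(u)=\mathbb E\phi(X/u)$. An *$X$-instance* is a sequence of linear losses whose gradient norm, given the past, always has the law of $X$. Assume that for some $\kappa\ge1$ and $\rho>0$,

$$\frac{K(y)}y\le\kappa\Big(\frac xy\Big)^{\rho}\frac{K(x)}x\qquad(1\le x\le y).\tag{6}$$

This holds for every law with finite variance, where $K(m)\asymp\sqrt m$. It also holds for Pareto laws of index $p\in(1,2)$, where $K(m)\asymp m^{1/p}$.

**Theorem 3 (Optimality of both terms).** *There is $c=c(\kappa,\rho)>0$ such that the following hold for every algorithm, even a randomized one that knows the law of $X$.*

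*(a) For every interval $I$ and every profile $\omega$, even if both are known in advance, some $X$-instance has*

$$\mathbb E\sup_{\mathbf w\in\mathcal W(\omega)}R_{\mathbf w}(I)\ge c\big(DK(n)+\Omega(\omega)\big).$$

*(b) Suppose that on every $X$-instance the expected regret on $[1,s]$ against each fixed point is at most $C_1DK(s)$. Let $s/n$ exceed a constant depending on $C_1,\kappa,\rho$. Then some $X$-instance, some interval of length $n$ in $[1,s]$, and some fixed point give expected regret at least $cDK(n,\log_2(4s/n))$.*

On $I=[1,n]$ we have $L=2$. Theorems 2 and 3(a) therefore show that the minimax regret for each pair $(X,\omega)$ is of order $DK(n)+\Omega(\omega)$, and that one algorithm attains all these values.

## VI. Results

We evaluate the bounds analytically in two examples. Constants in this section may depend on the exponents.

### A. Hölder Drift

Take $I=[1,n]$ and $\omega(a,b)=D(|a-b|/n)^\alpha$ with $0<\alpha<1$. Suppose $K(m)\asymp\sigma m^{1/p}$, as for Pareto gradient norms ($p<2$) or constant ones ($p=2$). For $2\le2^j\le n/4$, the intervals of length $2^j$ contribute order $\sigma Dn^{1/p}(2^j/n)^{\alpha-1+1/p}$ to $\Omega$. The minimax regret, attained by Tree-TOLL, is therefore of order

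$$\sigma D\cdot\begin{cases}n^{1/p},&\alpha>1-1/p,\\ n^{1/p}\log n,&\alpha=1-1/p,\\ n^{1-\alpha},&\alpha<1-1/p.\end{cases}$$

These comparators can have path length of order $Dn^{1-\alpha}$. Substituting it into the optimal path-length bound gives $\sigma Dn^{1-\alpha(1-1/p)}$, which is polynomially larger in all three cases.

### B. Tracking a Rotating Metric

In [1], a comparison $(\mathbf x_t,\mathbf z_t,y_t)\in\mathbb R^d\times\mathbb R^d\times\{\pm1\}$ gives the loss

$$f_t(\mathbf M,\mu)=\ell\big(y_t(\mu-\mathbf u_t^{T}\mathbf M\mathbf u_t)\big)+\lambda\|\mathbf M\|_*,\qquad\mathbf u_t=\mathbf x_t-\mathbf z_t.$$

Let $\ell$ be convex and 1-Lipschitz, and let $\Theta=\{\mathbf M\succeq0,\ \|\mathbf M\|_F\le r,\ 1\le\mu\le1+r\}$. The nuclear norm equals the trace on $\Theta$, so we may take $\|g_t\|\le G+\|\mathbf u_t\|^2$ with $G=1+\lambda\sqrt d$. Corollary 1 thus needs only $\mathbb E[\|\mathbf u_t\|^{2p}\mid\mathcal F_{t-1}]\le\sigma^p$, in place of bounded data.

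Now fix $\mu$ and let $\mathbf M_{t+1}=\mathbf O_t\mathbf M_t\mathbf O_t^T$. Suppose the rotations are independent, each has the same law as its inverse, and $\|\mathbf O_t-\mathrm{Id}\|_{\rm op}\le\delta\le1$. Suppose also that the moment bound holds conditionally on the whole rotation path.

The map $U_t:\mathbf M\mapsto\mathbf O_t\mathbf M\mathbf O_t^T$ is orthogonal, with $\|U_t-\mathrm{Id}\|\le2\delta$ and

$$\mathbb EU_t-\mathrm{Id}=-\tfrac12\mathbb E(U_t-\mathrm{Id})^*(U_t-\mathrm{Id}).$$

So the increments of $\mathbf M_t$ have norm at most $2\delta r$, and their conditional means have norm at most $2\delta^2r$. Doob's $L^2$ inequality gives $\mathbb E\operatorname{osc}(J)\le4\delta^2r|J|+8\delta r\sqrt{|J|}$. Since also $\operatorname{osc}(J)\le2r$, we get $\mathbb E\operatorname{osc}(J)\le12r\min\{1,\delta\sqrt{|J|}\}$.

Apply (5) conditionally on the path, and split the sum over lengths at $2^j=\delta^{-2}$. The expected drift term per round is

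$$O\big(r(G\delta+\sigma\delta^{2-2/p})\log(e/\delta)\big).$$

The path-length bound gives $r(G\delta^{1/2}+\sigma\delta^{1-1/p})$. Both exponents of $\delta$ are doubled.

## VII. Conclusion

Strongly adaptive tracking does not require bounded losses or knowledge of their tails. Under condition (6), Tree-TOLL attains the optimal interval overhead and the optimal drift cost for every profile. We have not optimized constants. Two questions remain: whether the constant in Corollary 1 can be made uniform as $p\downarrow1$, and whether the bounds can be combined with the gradient-variation guarantees of [7], which they do not subsume.

## Appendix A. TOLL: Strongly Adaptive Regret

Fix an epoch $N$ and an interval $J\in\mathcal I$ of length $2^m$ in it. A subscript $*$ denotes the value at the last round of $J$. The definitions give the following facts.

- We have $2\le\nu_j/\nu_{j+1}\le3$.
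- The thresholds lie in $2^{\mathbb Z}\cup\{0\}$. Thresholds and tolls are nondecreasing in $t$.
- Since $b_t^j\le b_t^{j+1}$ and $\tau_t^j=\max\{b_t^j,\tau_t^{j+1}/4\}$, we have $\tau_t^j\le\tau_t^{j+1}\le4\tau_t^j$.
- No magnitude $u\ge\tau_t^j$ is flagged at level $j$ at round $t$.

We also use that $\sum_{u\in2^{\mathbb Z}}uP(u)\le2\int_0^\infty P$ for every nonincreasing $P\ge0$.

**Lemma 1.** $\mathbb E[2^jF_*^j]\le1920\,K(2^j,L_j)$.

*Proof.* Fix $u$ with $\chi(u)\le\nu_j/e$, and put $\vartheta=\ln(\nu_j/\chi(u))\ge1$. Either choice of $B_r\in[0,1]$ is predictable. By convexity,

$$\mathbb E[e^{\vartheta B_r\phi(a_r/u)}\mid\mathcal F_{r-1}]\le1+B_r(e^\vartheta-1)\chi(u)\le e^{\vartheta B_r\nu_j}.$$

Hence $\exp\big(\vartheta\sum_rB_r(\phi(a_r/u)-\nu_j)\big)$ is a supermartingale from any fixed starting round.

If (4) holds, extend $W$ leftward to a multiple of $2^j$. This lowers the sum by at most $2^j\nu_j=L_j$, so it still exceeds $L_j$. The epoch has $2^{N-j}$ such starting rounds. By Ville's maximal inequality, the probability of (4) is at most

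$$2^{N-j}e^{-\vartheta L_j}\le e^{-2\vartheta}=(\chi(u)/\nu_j)^2.$$

Sum over the two choices of $B$ and over the levels $i\le j$. The probability that $u$ is flagged at some level at most $j$ is bounded by

$$P_j(u)=\min\{1,(3\chi(u)/\nu_j)^2\}.$$

This is also true when $\chi(u)>\nu_j/e$, since then $P_j(u)=1$. Thus $\mathbb Eb_*^j\le\sum_u2uP_j(u)\le4\int_0^\infty P_j$.

Next, $\nu_i\le3^{k-i}\nu_k$ for $i\le k$, so

$$F_*^j\le10\sum_{i\ge j}\nu_i\sum_{k\ge i}4^{i-k}b_*^k\le40\sum_{k\ge j}\nu_kb_*^k.$$

Splitting at $\nu_k=3\chi(u)$ and summing two geometric series gives

$$\sum_{k\ge j}\nu_kP_k(u)\le\min\{2\nu_j,12\chi(u)\}.$$

Therefore $\mathbb EF_*^j\le1920\int_0^\infty\min\{\nu_j,\chi\}$, which is the claim. ∎

**Lemma 2.** $\mathbb E\sum_{t\in J}(a_t-\tau_t^m)_+\le8K(2^m,L_m)$.

*Proof.* For $u\in2^{\mathbb Z}$, let $n_u$ count the rounds $t\in J$ with $\tau_t^m\le u<a_t$. Since $\tau_t^m$ is zero or a power of two, the sum is at most $\sum_uu\,n_u$.

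At the last counted round, $u$ is not flagged at level $m$. The test with $B\equiv1$ gives $n_u-1\le2L_m+2^m\nu_m$, so $n_u\le4L_m$. Also $n_u\le\sum_{t\in J}\phi(a_t/u)$. Hence $\mathbb En_u\le4\min\{L_m,2^m\chi(u)\}$. Multiply by $u$ and sum. ∎

Write $\xi_t^j=\tau_t^j\phi(a_t/\tau_t^j)$, with $\xi_t^j=0$ when $\tau_t^j=0$.

**Lemma 3.** *For each level $j$ and each $v\in\{0,1\}$,*

$$\sum_{t\in J}(\beta_t^j-v)c_t^j\le\max\{1,vL_j\}(\tau_*^j+2F_*^j)+(v+\epsilon_j)2^mF_*^j+\sum_{t\in J}\pi_t^j\big(\xi_t^j-\tfrac12F_t^j\big).$$

*Proof.* Drop the index $j$. Put $x=v+\epsilon$ and $V(\pi)=x\ln(x/\pi)-x+\pi\ge0$. On $[\epsilon,1+\epsilon]$ we have $V\le1$ if $v=0$. If $v=1$, then $V\le V(\epsilon)\le\ln(1+1/\epsilon)\le L_j$.

Rounds with $\tau_t=0$ have $c_t=F_t=0$ and no update. In the other rounds, let $z=(c_t+F_t)/(\tau_t+2F_t)$. Since $|c_t|\le\min\{a_t,\tau_t\}$, we have $z\ge-1$, and so $e^{-z}\le1-z+z^2$. Projection onto an interval containing $x$ does not increase $V$. Thus

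$$V(\pi_{t+1})-V(\pi_t)\le(x-\pi_t)z+\pi_tz^2.$$

By Cauchy–Schwarz, $(\tau_t+2F_t)z^2\le c_t^2/\tau_t+F_t/2\le\xi_t+F_t/2$. It follows that

$$(\pi_t-x)(c_t+F_t)\le(\tau_t+2F_t)\big(V(\pi_t)-V(\pi_{t+1})\big)+\pi_t(\xi_t+F_t/2).$$

The factor $\tau_t+2F_t$ is nondecreasing, so the first terms on the right sum to at most $(\tau_*+2F_*)\max V$. Move $(\pi_t-x)F_t$ to the right and use $\pi_t-x=\beta_t-v$. ∎

**Lemma 4.** *If $L_m\le2^m$, then on every realization*

$$\sum_{t\in J}(\bar f_t^0-f_t^m)\le7\sum_{j\le m}2^jF_*^j+\sum_{t\in J}(a_t-\tau_t^m)_+.\tag{7}$$

*Proof.* Fix a round and omit $t$. The difference $\bar f^0-f^m$ is the sum of the terms

$$\bar f^j-\bar f^{j+1}=\beta^j(f^j-\bar f^{j+1})\quad(j<m),\qquad\bar f^m-f^m=(\beta^m-1)(f^m-\bar f^{m+1}).$$

Multiply term $j$ by $1=\zeta^j+\sum_{i=j}^{m-1}(\zeta^{i+1}-\zeta^i)+(1-\zeta^m)$ and exchange sums:

$$\bar f^0-f^m=\sum_{j<m}\beta^jc^j+(\beta^m-1)c^m+\sum_{j<m}(\zeta^{j+1}-\zeta^j)(\bar f^0-\bar f^{j+1})+(1-\zeta^m)(\bar f^0-f^m).$$

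All the $\bar f^j$ are convex combinations of the $f^i$. So the last term is at most $(a-\tau^m)_+$, and $|\bar f^0-\bar f^{j+1}|\le aA^j$. Moreover,

$$0\le(\zeta^{j+1}-\zeta^j)a\le3\tau^j\mathbf 1\{a>\tau^j\}\le3\xi^j.$$

The third term is therefore at most $3\sum_{j<m}A^j\xi^j$.

Sum over $t\in J$. Apply Lemma 3 with $v=0$ for $j<m$ and with $v=1$ for $j=m$. Because $\epsilon_j2^m\le2^{j-2}$ and $L_m\le2^m$, the first two terms in Lemma 3 total at most $L_j\tau_*^j+4\cdot2^jF_*^j$ in either case. For its last term, use $\pi^j\le\frac54A^j$ and

$$\tfrac12\sum_{j\le m}\pi^jF^j\ge5\sum_{i\le m}\nu_i\tau^i\sum_{j\le i}\pi^j\ge5\sum_{i\le m}\nu_i\tau^iA^i.$$

The left side of (7) is thus at most

$$\sum_{j\le m}\Big[L_j\tau_*^j+4\cdot2^jF_*^j+5\sum_{t\in J}A_t^j(\xi_t^j-\nu_j\tau_t^j)\Big]+\sum_{t\in J}(a_t-\tau_t^m)_+.$$

Consider a maximal run of rounds in $J$ with $\tau_t^j=u>0$. At its last round, $u$ is not flagged at level $j$. By the test with $B=A^j$, the run contributes at most $u(2L_j+1)$ to the inner sum. The values $u$ are distinct powers of two, so the inner sum is at most $2(2L_j+1)\tau_*^j\le5L_j\tau_*^j$.

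Finally $L_j\tau_*^j\le2^jF_*^j/10$, so each bracket is at most $6.6\cdot2^jF_*^j$. ∎

**Proof of Theorem 1.** By convexity, $f_t(\bar\theta_t^0)\le\bar f_t^0$. If $L_m\le2^m$, let $Z_J$ be the right side of (7). By (2),

$$K(2^j,L_j)\le\sqrt{2^{j-m}(1+m-j)}\;K(2^m,L_m)\qquad(j\le m).$$

Lemmas 1 and 2 then give $\mathbb EZ_J\le CK(2^m,L_m)$.

If $L_m>2^m$, let $Z_J=\sum_{t\in J}a_t$. Since $2a_t=\int_0^\infty\phi(a_t/u)\,du$, we get $\mathbb EZ_J\le K(2^m,2^m)\le K(2^m,L_m)$.

In both cases TOLL loses at most $Z_J$ to $\mathcal B_J$ on $J$. Put $Z_I=\sum_{J\in\mathcal C(I)}Z_J$. For each $k\ge0$, at most two members of $\mathcal C(I)$ have length in $(2^{-k-1}n,2^{-k}n]$. Each of them has $L_m\le\log_2(4s/|J|)\le(k+2)L$. By (2),

$$\mathbb EZ_I\le C\sum_{k\ge0}\sqrt{2^{-k}(k+2)}\,K(n,L)\le CK(n,L).$$

Now suppose $a_t\le H$ and take $\chi(u)=H^2/u^2$. Then $\phi(a_t/u)\le\chi(u)$ surely. A flag at a level at most $j$ forces $\chi(u)>\nu_j$, so its indicator is at most $P_j(u)$. All the estimates above then hold without expectations. ∎

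## Appendix B. Tree-TOLL Dynamic Regret

In this appendix, sums over intervals range over members of $\mathcal I$.

**Lemma 5.** *For every $J\in\mathcal I$ and every sequence $z$ in $\mathbb B$,*

$$\sum_{t\in J}\langle h_t,x_t(J)-z_t\rangle\le6S(J)+6\sum_{J'\subseteq J:\ z\text{ is not constant on }J'}S(J').$$

*Proof.* Each copy of AdaGrad attached to $J$ has regret at most $2\sqrt2S(J)\le3S(J)$. If $z$ is constant on $J$, compare with $\alpha=1$ and then with that constant. This gives $6S(J)$. The same bound holds for singletons.

Otherwise compare with $\alpha=0$ and apply induction to the halves $J_1,J_2$. The claim follows from

$$3S(J)+6S(J_1)+6S(J_2)\le(3+6\sqrt2)S(J)\le12S(J).\qquad∎$$

**Proof of Proposition 1.** Let $d_k=2^{-k}D$. For $t\in J$, take the largest dyadic subinterval of $J$ that contains $t$ and has oscillation at most $d_k$. Let $\theta_t^{(k)}$ be the comparator's value at the first round of that subinterval. Then $\theta^{(0)}$ is constant, $\theta_t^{(k)}\to\theta_t$, and $\|\theta_t^{(k)}-\theta_t^{(k-1)}\|\le d_{k-1}$.

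Define sequences in $\mathbb B$ by

$$z^0=\frac{\theta^{(0)}-\theta^\circ}D,\qquad z^k=\frac{\theta^{(k)}-\theta^{(k-1)}}{d_{k-1}}\quad(k\ge1).$$

The weights $D,d_0,d_1,\dots$ sum to $3D$. So by (3),

$$\theta_t(J)-\theta_t=D\big(x_t(J)-z_t^0\big)+\sum_{k\ge1}d_{k-1}\big(x_t(J)-z_t^k\big).$$

Apply Lemma 5 to each $z^k$. The leading terms total $18DS(J)$. For $k\ge1$, the sequence $z^k$ is constant on every $J'$ with $\operatorname{osc}_{\mathbf w}(J')\le d_k$. The remaining coefficient of $6S(J')$ is therefore at most

$$\sum_{k:\ d_k<\operatorname{osc}_{\mathbf w}(J')}2d_k\le4\operatorname{osc}_{\mathbf w}(J').\qquad∎$$

**Proof of Theorem 2.** We have $\|h_t\|\le\|g_t\|$, and for $\theta\in\Theta$,

$$f_t(\hat\theta_t)-f_t(\theta)\le\langle g_t,\hat\theta_t-\theta\rangle\le\langle h_t,\hat\theta_t-\theta\rangle\le\langle h_t,\tilde\theta_t-\theta\rangle.$$

The second inequality uses the projection property $\langle\mathbf n_t,\hat\theta_t-\theta\rangle\ge0$. The third uses $\langle h_t,\mathbf n_t\rangle\ge0$.

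The spreads seen by TOLL are at most $6D\|g_t\|$. They have envelope $\chi(u/(6D))$, whose function $K$ is $6D$ times the original. Theorem 1 and Proposition 1 give, for all comparators,

$$R_{\mathbf w}(I)\le Z_I+18D\sum_{J\in\mathcal C(I)}S(J)+24\sum_{J\subseteq I}S(J)\operatorname{osc}_{\mathbf w}(J),$$

with $\mathbb EZ_I\le CDK(n,L)$. Now

$$2S(J)=\int_0^\infty\min\Big\{1,\sum_{t\in J}\phi(\|h_t\|/u)\Big\}\,du,$$

so Jensen's inequality gives $\mathbb ES(J)\le K(|J|)/2$. By (2), $\sum_{J\in\mathcal C(I)}K(|J|)\le7K(n)$. This proves (5). In the bounded case, use $S(J)\le G\sqrt{|J|}$ and the last part of Theorem 1. ∎

**Proof of Corollary 1.** The function $\chi(u)=2G^2/u^2+2\sigma^p/u^p$ is an envelope, and

$$K(n,L)\le3G\sqrt{nL}+\frac4{p-1}\sigma n^{1/p}L^{1-1/p}.$$

The oscillations of the intervals of length $2^j$ in $I$ sum to at most $\min\{\gamma,Dn2^{-j}\}$. Splitting at $2^j=Dn/\gamma$ gives

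$$\sum_j2^{j/p}\min\{\gamma,Dn2^{-j}\}\le\frac C{p-1}Dn^{1/p}(\gamma/D)^{1-1/p}.$$

Use this estimate, and its case $p=2$, in (5) with the comparator's own profile. ∎

## Appendix C. Lower Bounds

Let $\theta^-,\theta^+$ be the endpoints of a diameter of $\Theta$. Let $\theta^{\rm mid}$ be their midpoint and $\mathbf e=(\theta^+-\theta^-)/D$. We use the losses

$$f_t(\theta)=\varepsilon_tX_t\langle\mathbf e,\theta-\theta^{\rm mid}\rangle,$$

where the $X_t$ are independent copies of $X$ and $\varepsilon_t\in\{\pm1\}$. For part (a), the signs are uniform and independent of everything else.

**Lemma 6.** *If at least $m$ of the fixed real numbers $\psi_t$ equal $1$, then $\mathbb E|\sum_t\varepsilon_tX_t\psi_t|\ge K(m)/6$.*

*Proof.* Khintchine's inequality [22] states that $\mathbb E|\sum\varepsilon_tx_t|\ge(\frac12\sum x_t^2)^{1/2}$. So it suffices to show $\mathbb E\sqrt V\ge K(m)/4$ for $V=\sum_{t=1}^mX_t^2$.

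With $c_0=1-1/e$, we have $\mathbb Ee^{-X^2/u^2}\le1-c_0\chi(u)$. Therefore

$$\mathbb E\sqrt V=\frac1{\sqrt\pi}\int_0^\infty\big(1-\mathbb Ee^{-V/u^2}\big)du\ge\frac1{\sqrt\pi}\int_0^\infty\big(1-e^{-c_0m\chi(u)}\big)du\ge\frac{1-e^{-c_0}}{\sqrt\pi}K(m).$$

The last coefficient exceeds $1/4$. ∎

**Lemma 7.** *Partition $I$ into integer intervals $Q$. Call a dyadic $J\subseteq I$ split if it lies in no single $Q$. Then*

$$\sum_{J\text{ split}}K(|J|)\le C_{\kappa,\rho}\sum_QK(|Q|).$$

*Proof.* Distribute $K(|J|)$ equally over the rounds of $J$. For a part $Q$ of size $m$, at most two split intervals of length $2^j$ meet $Q$. They cover at most $\min\{2^{j+1},m\}$ of its rounds. So $Q$ receives at most

$$\sum_{2^j\le m}2K(2^j)+\sum_{2^j>m}m2^{-j}K(2^j).$$

The first sum is at most $7K(m)$ by (2). The second is at most $\kappa K(m)/(1-2^{-\rho})$ by (6). ∎

**Proof of Theorem 3(a).** Every learner has expected loss zero. Let $R^*$ be the expected supremum in the statement. The constant comparators $\theta^\pm$ and Lemma 6 give

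$$R^*\ge DK(n)/12.\tag{8}$$

Let $\Delta=\omega(q,s)$. If $\Delta=0$ we are done. Otherwise put $r_k=8^{-k}\Delta$. We build a tree adapted to $\omega$ and attach a free sign to many of its nodes.

*Step 1: the tree.* Map each $t\in I$ to $\omega(t,\cdot)\in\ell_\infty(I)$, and interpolate linearly over the real interval $[q,s]$. For a closed subinterval $Q$, let $d(Q)$ be the diameter of its image. The function $d$ is monotone, continuous in the endpoints, and subadditive on adjacent intervals. For integers $a\le b$, we have $d([a,b])=\omega(a,b)$.

We construct level-$k$ *cells* with $r_k\le d(Q)<2r_k$. The level-$0$ cell is $[q,s]$. Given a level-$k$ cell $Q$, cut pieces with $d=r_{k+1}$ from its left end until the remainder has $d<r_{k+1}$. Attach the remainder to the last piece. The process ends because the interpolated path is Lipschitz. The pieces are the children of $Q$. Their number $m(Q)$ is at least $8$, since

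$$8r_{k+1}\le d(Q)<(m(Q)+1)r_{k+1}.$$

A cell $[x,y]$ *owns* the integers in $[x,y)$, and the last cell of each level also owns $s$. Let $n(Q)$ be the number of integers owned. For a level-$k$ cell, put $\Psi(Q)=r_kK(n(Q))$. The total $\Psi=\sum_Q\Psi(Q)$ is at most $nK(1)\sum_kr_k$, so it is finite.

Consider a dyadic $J\subseteq I$ with $\omega(J)>0$. Take the least $k$ with $2r_k\le\omega(J)$. Then $k\ge1$ and $\omega(J)<16r_k$. No level-$k$ cell contains $J$. Applying Lemma 7 at each level gives

$$\Omega(\omega)\le16C_{\kappa,\rho}\Psi.\tag{9}$$

*Step 2: marked cells.* Call $Q$ *rough* if $m(Q)\ge16$. Mark every child of a rough cell except the first and the last. Every cell has at most 16 unmarked children. By concavity and (2), the unmarked children of a level-$k$ cell $Q$ have total weight at most

$$16r_{k+1}K(n(Q)/16)\le4r_{k+1}K(n(Q))=\Psi(Q)/2.$$

Summing over all cells, and accounting for the root, gives

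$$\sum_{P\text{ marked}}\Psi(P)\ge\Psi/2-DK(n).\tag{10}$$

*Step 3: comparators.* Define a nondecreasing function $\Phi$ with $\Phi(q)=0$ and $\Phi(s)=1$ by dividing its increment on each cell equally among the children. Level-$k$ increments are at most $8^{-k}$, so $\Phi$ extends continuously from the cell endpoints to $[q,s]$.

For a marked cell $P$, let $\psi_P$ equal $1$ on $P$. On each of the two adjacent siblings, let it fall to $0$ as an affine function of $\Phi$. Let it vanish elsewhere. Given signs $\varsigma_P$, put

$$\Gamma_k=r_k\sum_{P\text{ marked, of level }k}\varsigma_P\psi_P,\qquad\Gamma=\sum_{k\ge1}\Gamma_k.$$

On each level-$k$ cell, $\Gamma_k$ is affine in $\Phi$, has absolute value at most $2r_k$, and has oscillation at most $2r_k$. It vanishes on that cell unless the parent is rough.

Let $Q_0\supset\dots\supset Q_l$ be a chain of cells of levels $0,\dots,l$. For $1\le k\le l$, the oscillation of $\Gamma_k$ on $Q_l$ is at most

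$$\frac{2r_k\mathbf 1\{Q_{k-1}\text{ rough}\}}{\prod_{i=k}^{l-1}m(Q_i)}=2r_l\,\mathbf 1\{Q_{k-1}\text{ rough}\}\prod_{i=k}^{l-1}\frac8{m(Q_i)}.$$

Each factor in the last product is at most $1$, and is at most $1/2$ when $Q_i$ is rough. As $k$ decreases, the nonzero bounds are therefore at most $2r_l,r_l,r_l/2,\dots$, and they sum to at most $4r_l$. The levels $k>l$ add at most $\sum_{k>l}4r_k<r_l$. So $\Gamma$ oscillates by at most $5r_l$ on every level-$l$ cell.

Let $a<b$ be integers in $I$. If $\omega(a,b)<r_l$, then $[a,b]$ contains no level-$l$ cell, so it lies within two adjacent ones. Hence $|\Gamma(a)-\Gamma(b)|\le10r_l$. Take the largest such $l$, or let $l\to\infty$ if $\omega(a,b)=0$. This gives

$$|\Gamma(a)-\Gamma(b)|\le80\,\omega(a,b).$$

The same holds when $\omega(a,b)=\Delta$, since $|\Gamma|\le2\Delta/7$. Thus $\theta_t=\theta^{\rm mid}+\Gamma(t)\mathbf e/80$ belongs to $\mathcal W(\omega)$ for every choice of signs.

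*Step 4: choosing the signs.* Choose $\varsigma_P$ opposite to the sign of $\sum_{t\in I}\varepsilon_tX_t\psi_P(t)$. Lemma 6 gives

$$R^*\ge\frac1{480}\sum_{P\text{ marked}}\Psi(P).$$

With (8) and (10), this yields $\Psi\le984R^*$. Now (8) and (9) prove the claim. ∎

**Proof of Theorem 3(b).** We adapt the change-of-measure argument of [10] to a general law $X$. Put

$$\Lambda=\frac13\ln\frac{(s/n)^\rho}{16C_1\kappa}.$$

For $s/n$ large enough, $\Lambda\ge\max\{1,c'\log_2(4s/n)\}$ with $c'=c'(\rho)\in(0,1]$.

Let $\tau=\inf\{u>0:n\chi(u)\le\Lambda\}$. Put $\eta(X)=\frac12\min\{X/\tau,1\}$, read as $\frac12\mathbf 1\{X>0\}$ when $\tau=0$. Then $4n\,\mathbb E\eta(X)^2\le\Lambda$. Let $\mu_0=\mathbb E[X\eta(X)]$.

For $\tau>0$, monotonicity of $u^2\chi(u)$ gives $\Lambda\tau=n\tau\chi(\tau)\le n\int_\tau^\infty\chi$. Direct integration gives $\int_\tau^\infty\phi(X/u)\,du\le4X\eta(X)$. So in all cases

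$$K(n)\le K(n,\Lambda)=\Lambda\tau+n\int_\tau^\infty\chi\le2n\int_\tau^\infty\chi\le8n\mu_0.\tag{11}$$

Let $o_t=\langle\mathbf e,\hat\theta_t-\theta^-\rangle/D\in[0,1]$. In the first instance, rounds are independent and $\mathbb E[\varepsilon_t\mid X_t]=\eta(X_t)$. The expected regret on $[1,s]$ against $\theta^-$ is $\mu_0D\sum_t\mathbb Eo_t\le C_1DK(s)$. There are at least $s/(2n)$ disjoint blocks of length $n$ in $[1,s]$. By (11) and (6), on one of them the expected average $\bar o$ of $o_t$ satisfies

$$\bar o\le\frac{2C_1K(s)}{\mu_0s}\le16C_1\kappa(n/s)^\rho=e^{-3\Lambda}.$$

In the second instance, reverse the bias of the signs on this block. Let $\bar o'$ be the new expected average. The relative entropy of the second instance from the first is

$$n\,\mathbb E\Big[\eta\ln\frac{1+\eta}{1-\eta}\Big]\le4n\,\mathbb E\eta^2\le\Lambda.$$

Apply data processing to a coin whose success probability is the block average of $o_t$. This gives $\bar o'\ln(1/\bar o)-\ln2\le\Lambda$, so $\bar o'\le2/3$.

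The expected regret on the block against $\theta^+$ is $\mu_0Dn(1-\bar o')$, which is at least $DK(n,\Lambda)/24$ by (11). Finally, $K(n,\Lambda)\ge c'K(n,\log_2(4s/n))$. ∎
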